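# Recovering Ranking Metrics from the Softmax Cross Entropy Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With binary relevance labels, the softmax cross entropy loss gives a lower bound on Mean Reciprocal Rank (MRR) and Normalized Discounted Cumulative Gain (NDCG). We ask whether it also *determines* them, once it is measured on sampled lists of varying length. For general score distributions, the answer depends on the number of relevant documents in the lists. With one, it is no: a single loss curve can be compatible with every MRR strictly between the worst and the best. If lists with two are measured as well, it is yes: the losses for a query determine its score distributions up to a shift, and hence every ranking metric. Under tail and density conditions, lists with at most $K$ irrelevant documents determine the metrics to within $\Theta(K^{-1/2})$ in the worst case. Finally, on a finite training set without tied scores, the losses averaged over queries determine the mean metrics exactly.

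**CCS CONCEPTS:** Information systems → Learning to rank.

**KEYWORDS:** Softmax Cross Entropy; Ranking Metrics; Negative Sampling; Identifiability

## 1 INTRODUCTION AND RELATED WORK

Rankers are judged by metrics that depend only on the order of documents, but they are trained with smooth losses that depend on the scores. A common choice is the softmax cross entropy of ListNet [4]. With one relevant document and sampled irrelevant ones, it is also known as InfoNCE [9]. The loss now serves for evaluation too. Fang et al. [5] state their scaling laws for dense retrieval in terms of it, because it correlates well with ranking metrics in their experiments.

Two lines of theory relate the loss to metrics. The first gives one-sided bounds. Bruch et al. [3] proved that, with binary labels, a mean loss of $\mathcal L$ forces MRR and mean NDCG to be at least $e^{-\mathcal L}$. Later work obtained bounds for a graded variant of the loss [2], for sampled softmax [15], and for tighter relatives [16]. The second line studies consistency [11, 13], which concerns scorers at or near the minimum of the loss. Neither line identifies the metric of an arbitrary scorer.

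We ask how much information about the metrics the loss contains. Suppose we may draw lists with chosen numbers of relevant and irrelevant documents, and we observe only the expected loss. Can we tell what MRR and NDCG are? To our knowledge this question has not been studied. We show that lists with one relevant document do not suffice in general, and that allowing a second one does. We then obtain two-sided bounds on the metrics whose width tends to zero with the list length, and we find the optimal rate.

Our method has a classical antecedent. The expected maxima of independent samples determine their distribution through a moment problem [7, 10], and Zheng et al. [17] use a related idea to extrapolate accuracy to larger numbers of classes. Lin and Hu [8] characterize a distribution by its translated fractional moments. Our problem differs in having two unknown distributions, both seen only through the softmax normalizer.

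Section 2 sets up notation and Section 3 contains the results. Section 4 discusses their scope, and Section 5 concludes.

## 2 BACKGROUND AND NOTATION

This section describes how lists are drawn and defines the metrics and the loss.

### 2.1 Lists and Score Profiles

Fix a query and a univariate scoring function. Let $S$ be the score of a random relevant document and $T$ that of an independent random irrelevant one, as in the model of Swets [14]. We assume $\mathbb E|S|,\mathbb E|T|<\infty$, and call the pair of distributions a *profile*. We write $U=e^S$ and $V=e^T$.

An *$(m,k)$-list* consists of $m\ge1$ relevant and $k\ge0$ irrelevant documents, all drawn independently. For a query with finitely many documents, this means uniform sampling with replacement within each label.

### 2.2 Ranking Metrics

Documents are sorted by decreasing score, with ties broken at random. If the relevant ones land at ranks $r_1<\dots<r_m$, then

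$$\mathrm{RR}=\frac1{r_1},\qquad \mathrm{NDCG}=\frac{\sum_{i\le m}1/\log_2(1+r_i)}{\sum_{i\le m}1/\log_2(1+i)}.$$

More generally, a *metric* is any function of the sorted label sequence with values in $[0,1]$. This includes average precision and NDCG with a cutoff. We write $M(m,k)$ for the expectation of a metric on an $(m,k)$-list.

### 2.3 Softmax Cross Entropy

As in [3], the loss is the cross entropy between the uniform distribution on the relevant documents and the softmax of the scores. Its expectation on an $(m,k)$-list is

$$L(m,k)=\mathbb E\log\Big(\sum_{i=1}^mU_i+\sum_{j=1}^kV_j\Big)-\mathbb E\log U. \tag{1}$$

A *shift*, which adds the same constant to $S$ and $T$, changes neither losses nor metrics. When two profiles are compared, tildes mark the quantities of the second.

## 3 ANALYSIS

We treat lists with one relevant document first, then lists with two, then lists of bounded length. We finish with averages over a training set.

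The positive results share one identity. Let $\psi(t)=\mathbb Ee^{-tU}$ and $\phi(t)=\mathbb Ee^{-tV}$. The function $\phi$ is a decreasing bijection from $(0,\infty)$ to $(0,1)$. Define

$$\tau=\phi^{-1},\qquad \rho=-\tau'/\tau,\qquad h_m=(\psi\circ\tau)^m\rho .$$

These functions are positive and continuous on $(0,1)$. Frullani's formula states that $\log(b/a)=\int_0^\infty(e^{-at}-e^{-bt})\,dt/t$. Together with Tonelli's theorem and the substitution $v=\phi(t)$, it gives

$$L(m,k+1)-L(m,k)=\int_0^\infty\psi^m\phi^k(1-\phi)\frac{dt}t=\int_0^1v^k(1-v)h_m(v)\,dv. \tag{2}$$

A finite measure on $[0,1]$ is determined by its moments [6]. Hence the sequence $L(m,\cdot)$ determines the function $h_m$.

**Theorem 1.** *Consider a profile with $\mathbb Ee^{-T}<\infty$ and $\Pr(S=T)=0$. There is a family of profiles that all share its losses $L(1,k)$, $k\ge0$, and that has the following property. For each $k\ge1$, the expected RR on $(1,k)$-lists takes every value strictly between its original value and $1$. The same holds for NDCG.*

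*Proof.* Let $\mathsf G(z)$ denote a gamma variable with shape $z$ and scale $1$, and let $Z$ be an independent uniform variable on $[0,1]$. For $a>0$, define a profile by

$$U_a=\mathsf G(aU+Z),\qquad V_a=\mathsf G(aV).$$

Its scores are integrable, since $\mathbb E|\log\mathsf G(z)|=O(1/z+\log(2+z))$ and $\mathbb E[1/(aU+Z)]=\mathbb E\log(1+1/(aU))$.

Because $\mathbb E\log\mathsf G(z)=(\log\Gamma)'(z)$, we have

$$\mathbb E\log\mathsf G(z+Z)=\log\Gamma(z+1)-\log\Gamma(z)=\log z .$$

Shapes add when independent gamma variables are summed. Given $U,V_1,\dots,V_k$, the new expected loss is therefore $\log(aU+a\sum_jV_j)-\log(aU)$, which is the original loss.

As $a\to0$, Markov's inequality and dominated convergence give

$$\Pr(V_a\ge U_a)\le2\,\mathbb E\frac{V_a}{U_a+V_a}=2\,\mathbb E\frac{aV}{aU+aV+Z}\to0,$$

so both metrics tend to $1$. As $a\to\infty$, we have $U_a/a\to U$ and $V_a/a\to V$ in probability, so both metrics tend to their original values. Gamma distributions vary continuously with the shape in total variation, so the metrics are continuous in $a$. □

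For example, take $U\equiv1/2$ and $V\equiv1$. The one loss curve $L(1,k)=\log(1+2k)$ is then compatible with every expected RR in $(\frac1{k+1},1)$. A second relevant document removes this ambiguity.

**Theorem 2.** *The losses $L(1,k)$ and $L(2,k)$, $k\ge0$, determine the profile up to a shift. They therefore determine $M(m,k)$ for every metric and all $m$ and $k$.*

*Proof.* By Equation (2), the losses determine $h_1$ and $h_2$. They thus determine

$$\rho=h_1^2/h_2\qquad\text{and}\qquad\psi\circ\tau=h_2/h_1. \tag{3}$$

Since $\rho=-(\log\tau)'$, two profiles with the same losses satisfy $\tilde\tau=\lambda\tau$ for some $\lambda>0$. It follows that $\tilde\phi(\lambda t)=\phi(t)$ and $\tilde\psi(\lambda t)=\psi(t)$ for all $t>0$. By uniqueness of Laplace transforms, $\lambda\tilde U$ is distributed as $U$ and $\lambda\tilde V$ as $V$. □

We next restrict the length of the lists. For $B\ge2$, let $\mathcal C_B$ be the class of profiles in which $S$ has a density bounded by $Be^{-|s|}$, and $\Pr(|T|>s)\le Be^{-s}$ for all $s\ge0$.

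One relevant document remains insufficient under these conditions. In the example above, take $a=2$ and any sufficiently large $a$. The two profiles have different expected RR and lie in a common class $\mathcal C_B$.

**Theorem 3.** *Let $K\ge1$. Suppose two profiles in $\mathcal C_B$ satisfy $|L(i,j)-\tilde L(i,j)|\le e^{-K}$ for $i\in\{1,2\}$ and $0\le j\le K$. Then, for every metric and all $m$ and $k$,*

$$|M(m,k)-\tilde M(m,k)|\le\frac{C_B\,mk}{\sqrt K},$$

*where $C_B$ depends only on $B$.*

*Proof.* Here $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line. A "fixed" interval also depends only on $B$.

*Step 1: Normalization.* The tail bound on $T$ gives $c\le\tau(1/2)\le C$. We may therefore shift each profile so that $\phi(1)=1/2$, at the cost of a constant factor in $B$. The tail bounds then give $\psi(1)\ge c$ and $|\phi'(1)|\ge c$.

Both $\psi$ and $\phi$ are analytic and bounded by $1$ on $\operatorname{Re}t>0$. By Cauchy's estimates and the inverse function theorem, there is an $r\in(0,1/2)$, depending only on $B$, such that $\tau$ extends analytically to the disc $|v-1/2|\le r$ and

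$$c\le|\tau|,\ |\tau'|,\ |h_1|,\ |h_2|\le C\quad\text{on that disc.} \tag{4}$$

Also, Equation (2) gives $\int_0^1(1-v)h_i\,dv\le L(1,1)\le C$ for $i=1,2$.

*Step 2: The Laplace transforms are close on an interval.* Fix $i\in\{1,2\}$ and put $g=(1-v)(h_i-\tilde h_i)$. Then $\int_0^1|g|\le C$. By Equation (2), the moments of $g$ of order less than $K$ are at most $2e^{-K}$ in absolute value.

Let $P$ be the Taylor polynomial of $g$ at $1/2$ of degree $d$, and let $I=[\frac{1-r}2,\frac{1+r}2]$. Cauchy's estimates give $|g-P|\le C2^{-d}$ on $I$ and $|P|\le Cr^{-d}$ on $[0,1]$.

Fix an integer $J$ with $(1-r^2)^J\le r/2$, and put $Q=(4v(1-v))^{Jd}$. Then $0\le Q\le1$ on $[0,1]$, and $|PQ|\le C2^{-d}$ on $[0,1]\setminus I$.

The polynomial $PQ$ has degree at most $(2J+1)d$, and the absolute values of its coefficients sum to at most $Ce^{Cd}$. Take $d=\lfloor c_0K\rfloor$ for a small constant $c_0$. The moment bounds then give $|\int_0^1gPQ|\le Ce^{-K/2}$, and so

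$$\int_Ig^2Q=\int_0^1gPQ+\int_Ig(g-P)Q-\int_{[0,1]\setminus I}gPQ\le C2^{-d}.$$

On a fixed interval $I'\subset I$ centered at $1/2$ we have $Q\ge(3/4)^d$, so $\int_{I'}g^2\le C(2/3)^d$. Since $g$ and $g'$ are bounded by $C$ there, $\sup_{I'}|g|\le Ce^{-cK}$.

By Equations (3) and (4), the two versions of $\rho$, and those of $\psi\circ\tau$, differ by at most $Ce^{-cK}$ on $I'$. The same is true of $\tau(v)=\exp(-\int_{1/2}^v\rho)$. The Laplace transforms are $C$-Lipschitz on $[c,\infty)$, so

$$|\phi-\tilde\phi|,\ |\psi-\tilde\psi|\le Ce^{-cK}\quad\text{on a fixed interval around }1. \tag{5}$$

*Step 3: From Laplace to Fourier transforms.* We use the two-constants theorem [12]. Let $H$ be analytic with $|H|\le2$ on $\operatorname{Re}t>0$, and let $|H|\le2\epsilon\le2$ on a fixed closed interval around $1$. The theorem says that $|H(t)|\le2\epsilon^{\mu(t)}$, where $\mu$ is the harmonic measure of the interval in the half-plane slit along it.

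We have $\mu\ge c$ on the disc $|t-1|\le1/2$. Outside this disc, the maximum principle gives $\mu(t)\ge c\log|\frac{t+1}{t-1}|$. Therefore

$$|H(t)|\le2\epsilon^{c}\ \text{ for }|t-1|\le\tfrac12,\qquad|H(t)|\le2\epsilon^{ct}\ \text{ for }0<t\le1. \tag{6}$$

Let $W$ stand for either $U$ or $V$. Let $\delta$ be the difference between the distributions of $W$ and $\tilde W$, and let $\Delta$ be its Laplace transform. For real $\xi$, define

$$H_\xi(t)=\int\cos(\xi\sqrt w)\,e^{-tw}\,\delta(dw).$$

For $\operatorname{Re}t>0$, expanding the cosine gives $H_\xi=\sum_{j\ge0}\xi^{2j}\Delta^{(j)}/(2j)!$.

Equations (5) and (6) and Cauchy's estimates give $|\Delta^{(j)}(t)|\le Ce^{-cK}4^jj!$ for $|t-1|\le1/4$. As $j!/(2j)!\le1/j!$, we get $|H_\xi|\le Ce^{-cK+4\xi^2}$ there.

Put $\Omega=c_1\sqrt K$ for a small constant $c_1$. For $|\xi|\le\Omega$, Equation (6) applied to $H_\xi$ yields $|H_\xi(t)|\le Ce^{-cKt}$ on $(0,1]$. On the same interval, the tail bounds give

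$$|H_\xi(0)-H_\xi(t)|\le\int\min(1,tw)\,|\delta|(dw)\le Ct\log(e/t).$$

Choosing $t=K^{-4/5}$, we conclude that $|H_\xi(0)|\le CK^{-3/4}$ whenever $|\xi|\le\Omega$.

*Step 4: Smoothing.* This step follows Esseen's method [6]. Attach independent fair signs to $\sqrt W$ and $\sqrt{\tilde W}$, and let $D_W$ be the difference between the resulting distribution functions. The difference between the characteristic functions is $H_\xi(0)$.

Let $\kappa$ be the probability density proportional to $(\sin(\Omega x/4)/x)^4$. Its Fourier transform $\hat\kappa$ vanishes outside $[-\Omega,\Omega]$, and $\int|x|\kappa\le C/\Omega$. Fourier inversion and symmetry give

$$|(D_W*\kappa)(x)|=\Big|\frac1{2\pi}\int_{-\Omega}^{\Omega}H_\xi(0)\hat\kappa(\xi)\frac{\sin\xi x}{\xi}\,d\xi\Big|\le CK^{-3/4}\log(2+\Omega|x|).$$

This is at most $C/\sqrt K$ for $|x|\le K$. For $|x|>K$, the tail bounds give $|D_W(x)|\le C/K^2$ directly.

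The densities of $\sqrt U$ and $\sqrt{\tilde U}$ are at most $C$, so $\|D_U-D_U*\kappa\|_\infty\le C/\Omega$. The function $D_V$ has total variation at most $2$, so $\|D_V-D_V*\kappa\|_1\le C/\Omega$. Consequently, for $X=\sqrt U$ or $X=\sqrt{\tilde U}$,

$$\|D_U\|_\infty\le C/\sqrt K,\qquad\mathbb E|D_V(X)|\le C/\sqrt K. \tag{7}$$

*Step 5: The metrics.* Sorting by score is the same as sorting by the value $e^{\text{score}/2}$. Switch the documents from the first profile to the second one at a time, each time conditioning on the other documents. Ties involving a relevant document have probability zero.

As a function of one relevant value, the metric is a step function with at most $k$ jumps, each of size at most $1$. The switch changes its expectation by at most $2k\|D_U\|_\infty$.

As a function of one irrelevant value, the metric jumps only at the relevant values $X_1,\dots,X_m$. The switch changes its expectation by at most $2\sum_i\mathbb E|D_V(X_i)|$.

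Summing over the $m+k$ switches and applying Equation (7) proves the theorem. □

The rate cannot be improved, even when the losses are known exactly.

**Theorem 4.** *For every $K\ge1$ there are two profiles in $\mathcal C_2$ with $L(i,j)=\tilde L(i,j)$ for $i\in\{1,2\}$ and $0\le j\le K$, such that both RR and NDCG satisfy*

$$|M(m,k)-\tilde M(m,k)|\ge\frac{c_{m,k}}{\sqrt K}\qquad\text{for all }m,k\ge1,$$

*where $c_{m,k}>0$ does not depend on $K$.*

*Proof.* A pair whose losses agree up to some $K$ also serves for smaller $K$, so we may assume $K$ is large. The constants $c$ and $C$ are now absolute.

*Step 1: A perturbation.* We construct a twice continuously differentiable function $\alpha$, supported on $[1/2,K]$, such that

- (a) $\int\alpha(w)(w+j)^{-i}\,dw=0$ for $i\in\{1,2\}$ and $j=0,\dots,2K$;
- (b) $|\alpha''(w)|\le CKw^{-3}$;
- (c) $|\alpha'(1)|\ge c\sqrt K$.

The construction uses the classical Chebyshev–Markov rational functions [1]. For $1/2<w<K$, put

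$$u=\Big(w-\frac12\Big)\Big(1-\frac wK\Big),\quad x=\sqrt{\frac{w-1/2}{K-w}},\quad b_j=\sqrt{\frac{j+1/2}{K+j}},\quad\vartheta_j=2\arctan\frac x{b_j}.$$

With $N\in\{8,9\}$ to be chosen, define

$$\Theta=N\vartheta_0+2\sum_{j=1}^{2K}\vartheta_j,\qquad\alpha=u^{5/2}w^{-6}\cos\Theta .$$

Writing $\mathrm i$ for the imaginary unit, direct calculation gives

$$w+j=\frac{(K+j)(x^2+b_j^2)}{1+x^2},\qquad\frac{dw}{\sqrt u}=\frac{2\sqrt K\,dx}{1+x^2},\qquad e^{\mathrm i\vartheta_j}=\frac{b_j+\mathrm ix}{b_j-\mathrm ix}. \tag{8}$$

For (a), let $R(w)=u^3w^{-6}(w+j)^{-i}$. By Equation (8) and symmetry in $x$, the integral in (a) equals

$$\sqrt K\int_{\mathbb R}\frac{R\,e^{\mathrm i\Theta}}{1+x^2}\,dx .$$

The integrand is a rational function of $x$ that is $O(|x|^{-2})$ at infinity. In the upper half-plane, the poles of $R$ at $\mathrm ib_0$ and $\mathrm ib_j$ are cancelled by zeros of $e^{\mathrm i\Theta}$. The pole at $x=\mathrm i$ is cancelled because $R$ vanishes at $w=\infty$. The integral is therefore zero by Cauchy's theorem.

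For (b), Equation (8) gives

$$\vartheta_j'(w)=\frac{\sqrt{(j+1/2)(1+j/K)}}{(w+j)\sqrt u}.$$

Thus $\Theta'=\sigma/\sqrt u$ for a function $\sigma$ with $|\sigma|,|\sigma'|\le C\sqrt K$ and $\sigma(1)\ge c\sqrt K$. We also have $u\le w$ and $|u'|,|u''|\le1$. Differentiating $\alpha$ twice gives

$$|\alpha''|\le CKw^{-6}(u^{1/2}+u^2),$$

which implies (b). Moreover, $\alpha$, $\alpha'$ and $\alpha''$ vanish at both endpoints.

For (c), note that $\alpha'(1)=-u(1)^2\sigma(1)\sin\Theta(1)+O(1)$ and $u(1)\ge1/4$. As $K\to\infty$, $\vartheta_0(1)\to\pi/2$. One of the two choices of $N$ therefore has $|\sin\Theta(1)|\ge1/2$, which proves (c).

*Step 2: The losses agree.* Let $p$ be the probability density on $(0,K]$ proportional to $\lceil w\rceil^{-3}$, and let $\delta=\varepsilon\alpha''/K$. Then $\int\delta=0$. By (b), a small absolute constant $\varepsilon>0$ ensures $|\delta|\le p$.

Give $U$ the density $p+\delta$ and $\tilde U$ the density $p-\delta$, and set $V\equiv\tilde V\equiv1$. Both densities are at most $2\min(1,w^{-2})$, so both profiles lie in $\mathcal C_2$.

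For $z\ge0$, integration by parts gives

$$G(z):=\int\log(w+z)\,\delta(w)\,dw=-\frac\varepsilon K\int\frac{\alpha(w)}{(w+z)^2}\,dw .$$

By (a), $G$ vanishes at the integers in $[0,2K]$ and integrates to zero between any two consecutive ones. For $0\le j\le K$, Equation (1) now yields

$$L(1,j)-\tilde L(1,j)=2G(j)-2G(0)=0,$$

$$L(2,j)-\tilde L(2,j)=4\int G(j+w)\,p(w)\,dw-2G(0)=0.$$

The last equality holds because $p$ is constant between consecutive integers.

*Step 3: The metrics differ.* The number of relevant documents ranked below the irrelevant ones is binomial with parameters $m$ and $\theta=\Pr(U<1)$. Both RR and NDCG are nonincreasing, nonconstant functions of that number. Their expectations are therefore polynomials in $\theta$ with strictly negative derivative on $(0,1)$.

The two profiles have $\theta=\theta_0\pm\varepsilon\alpha'(1)/K$, where $\theta_0=\int_0^1p\in[4/5,8/9]$. Property (c) completes the proof. □

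So far we have considered one query at a time. Now let $\Psi$ be a finite set of scored queries, each with finitely many documents. Assume that every query contains both labels and that its scores are distinct. Let $\mathcal L(m,k)$ be the average of $L(m,k)$ over $\Psi$. The queries may have unrelated profiles and different numbers of documents.

**Theorem 5.** *If two such sets have the same $\mathcal L(m,k)$ for all $m$ and $k$, then every metric has the same mean over their original, unsampled lists. If every query in both sets has exactly one relevant document, agreement for $m=1$ suffices.*

*Proof.* Shift each query so that its lowest irrelevant score is $0$. Let $q$ range over the distinct profiles that occur in either set, and let $c_q$ be the difference between the relative frequencies of $q$ in the two sets. Scores within a query are distinct, so a profile determines its labeled list. It is thus enough to show that every $c_q$ is zero.

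Put $t_q(s)=\tau_q(e^{-s})$, $A_q(s)=s-t_q(s)$ and $Y_q(s)=\psi_q(t_q(s))$. Equation (2) gives $\sum_qc_qh_{q,m}=0$, that is,

$$\sum_qc_q\frac{t_q'(s)\,Y_q(s)^m}{s-A_q(s)}=0\qquad(s>0). \tag{9}$$

If $q$ has $n_q$ irrelevant documents, then $\phi_q(t)=n_q^{-1}e^{-t}(1+\sum_je^{-\lambda_jt})$ with all $\lambda_j>0$. The equation $\phi_q(s-A)=e^{-s}$ reads

$$A=\log n_q-\log\Big(1+\sum_jz_je^{\lambda_jA}\Big),\qquad z_j=e^{-\lambda_js}.$$

By the implicit function theorem, it has a solution $A$ that is analytic in $(z_j)$ near $0$ and real for real $z_j$. For large real $s$, this solution is $A_q(s)$.

It follows that $A_q$, $t_q'$ and $Y_q$ extend to bounded analytic functions on a half-plane $\operatorname{Re}s>s_0$. Each is a continuous function of finitely many exponentials $e^{-\lambda s}$. Enlarge $s_0$ so that $|A_q|\le s_0/2$ for all $q$. Equation (9) extends to this half-plane, where it expands as

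$$\sum_{j\ge0}s^{-j}F_{m,j}(s)=0,\qquad F_{m,j}=\sum_qc_q\,t_q'\,Y_q^mA_q^j. \tag{10}$$

By Dirichlet's simultaneous approximation theorem, there are real $y_n\to\infty$ with $e^{-\mathrm i\lambda y_n}\to1$ for all the finitely many exponents $\lambda$ involved. Hence $F_{m,j}(s+\mathrm iy_n)\to F_{m,j}(s)$.

Suppose $F_{m,l}\equiv0$ for all $l<j$. Equation (10) then gives $F_{m,j}(s)=O(1/|s|)$, and the limit above forces $F_{m,j}\equiv0$. By induction, every $F_{m,j}$ vanishes.

The function $A_q$ determines $\phi_q$, and $Y_q$ then determines $\psi_q$. So the pairs of analytic functions $(Y_q,A_q)$ are distinct, and they take distinct values at some real $s>s_0$. For each $q$, choose a bivariate polynomial that equals $1$ at $(Y_q(s),A_q(s))$ and $0$ at the other points. The corresponding linear combination of the identities $F_{m,j}(s)=0$ is $c_qt_q'(s)Y_q(s)=0$. Both $t_q'(s)$ and $Y_q(s)$ are positive, so $c_q=0$.

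For the second claim, use only $F_{1,j}\equiv0$ and interpolate in $A_q$ alone. This is possible at all real $s>s_0$ outside a discrete set. It shows that $\sum c_q\psi_q\equiv0$ over each group of profiles that share the same $\phi_q$. Within a group, the $\psi_q$ are distinct exponential functions and hence linearly independent, so again $c_q=0$. □

## 4 DISCUSSION

Equation (2) explains the role of the second relevant document. A profile consists of two unknown functions, and each value of $m$ reveals one. A known relation between the two can replace the second measurement. Suppose the score is known to be the log-likelihood ratio of relevant to irrelevant documents, which is the InfoNCE optimum [9]. Then $\psi=-\phi'$, so $h_1=1/\tau$, and $L(1,\cdot)$ alone determines the profile.

Theorem 2 also extends to graded labels. A list that contains only grade $0$ and one positive grade has the binary loss, so the theorem applies to each positive grade in turn. The shifts must agree, because the distribution for grade $0$ is shared. The losses thus determine expected graded NDCG as well.

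The results have two limitations. First, they concern the information in expected losses, and we do not offer a practical estimator or experiments. Theorem 3 requires exponentially accurate losses, and Theorem 5 requires exact ones. The last clause of Theorem 5 is provably unstable, since finite training sets can approximate the profiles of Theorem 1 in any finite collection of losses and metrics.

Second, the finite lists in Theorem 5 cannot be replaced by arbitrary profiles. For $0<\gamma\le1$, take the positive stable distributions with $\psi(t)=e^{-2t^\gamma}$ and $\phi(t)=e^{-t^\gamma}$. Equation (1) gives

$$L(m,k)=\gamma^{-1}\log(m+k/2).$$

A population with $\gamma=1$ on 99% of queries and $\gamma=1/101$ on the rest has the same mean losses as one with $\gamma=1/2$ throughout. On $(1,1)$-lists, the first has MRR at least $0.99$, while the second has MRR $\frac12+\frac1\pi\arctan2\approx0.85$. Averaging over queries can therefore destroy information that the per-query losses contain.

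## 5 CONCLUSION AND FUTURE WORK

The softmax cross entropy was known to bound MRR and NDCG from below. We showed that its values on lists with one and two relevant documents determine every ranking metric for a query, and that one relevant document does not suffice in general. Under tail and density conditions, the uncertainty left by lists with at most $K$ irrelevant documents is of order exactly $K^{-1/2}$ in the worst case.

We leave open the optimal dependence on $m$ and $k$ in Theorem 3, and the least accuracy in the losses that preserves its rate. It would also be useful to find natural families of score distributions for which a few noisy loss measurements predict the metrics well.
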